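# Staircase Law of Token Dynamics in Causal Attention with Randomly Perturbed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-cluster conjecture of Karagodin, Polyanskiy and Rigollet is false for general queries and keys. We prove a replacement that allows arbitrary bounded, depth-dependent queries and keys. The value matrices have fixed eigenvectors and bounded, uniformly positive, uniformly separated eigenvalues. In each layer, the eigenvalues and the inverse temperature are multiplied by random factors. These may be arbitrarily close to 1 and may approach 1 at any subexponential rate. Then, almost surely and for almost every input, the $k$-th token converges exponentially to the span of the top $k$ eigenvectors. If the perturbation has fixed size, the limit points of the first $k$ tokens span exactly a leading eigenspace, whose dimension grows by zero or one with each token.

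This *staircase law* is sharp in two ways. Constant weights can make each token add a direction until the space is full. There is also a bounded schedule for which the law fails on an open set of inputs when the perturbation is absent or decays at a sufficiently fast exponential rate. As an application, we prove two-clustering of all tokens for perturbed weights that need not converge, assuming symmetric values, a score matrix that is a nonnegative scalar on the leading plane, and a non-resonance condition.

## 1 Introduction

Tokens in a deep Transformer can be modeled as particles on a sphere, with depth playing the role of time [8]. Under a causal mask, the first token performs a power iteration of the value matrix and approaches its top eigenvector. Later tokens also feel the queries and keys. A basic question is how much of their fate the value spectrum decides on its own.

Karagodin et al. [10] predicted that the value matrix reduces the dimension of the tokens whatever the queries and keys are. Nguyen et al. [12] proved a first step for time-dependent weights. If all earlier tokens converge to the two poles and an error-to-transverse ratio tends to zero, the next token approaches a plane spanned by the top eigenvector and one other, unspecified, eigenvector. Yi [15] then showed that tokens can settle away from the poles, so this step cannot be iterated in general. We prove a dimension reduction that applies to every token and identifies the surviving directions.

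| Work | Parameters | Condition on tokens | Result |
|---|---|---|---|
| [10] | $V=I$; constant $Q,K$ | almost every input | one cluster |
| [1] | symmetric $V$; time-dependent $Q,K$ | input in a hemisphere | one cluster |
| [12] | symmetric $V(t)$, fixed eigenvectors | earlier tokens tend to the poles; ratio condition | the next token approaches some coordinate plane |
| [15] | particular constant weights | open set of inputs | stable clusters off the poles |
| This paper | fixed eigenvectors, separated positive spectrum; any bounded $Q(t),K(t)$; small random perturbation | almost every input | token $k$ approaches the span of the top $k$ eigenvectors |

*Table 1. Long-time results for causal attention.*

### 1.1 Background – Causal Attention and Dimension Reduction

The tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$, $d\ge2$, evolve by

$$
\dot x_k=\mathbf P_{x_k}\Big(\sum_{j\le k}a_{kj}V(t)x_j\Big),\qquad 
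a_{kj}=\frac{e^{\langle x_k,T(t)x_j\rangle}}{\sum_{l\le k}e^{\langle x_k,T(t)x_l\rangle}}. \tag{1}
$$

Here $\mathbf P_x=I-xx^\top$, and $T=\beta Q^\top K$ is the score matrix. Suppose that $V$ has unit eigenvectors $\xi_1,\dots,\xi_d$ with eigenvalues $\lambda_1>\dots>\lambda_d>0$. Its *leading eigenspaces* are

$$E_r=\operatorname{span}(\xi_1,\dots,\xi_r),\qquad E_r=\mathbb R^d\ \text{ for } r\ge d.$$

Conjecture 1 of [10] says that, for constant weights and almost every input, all tokens approach $E_1$. By [15], this already fails for the second token.

### 1.2 Main contributions

The positive results hold almost surely under Assumptions 2.1 and 2.2, which describe the weights and their random perturbation.

- **Hierarchical suppression.** If a direction dies out exponentially in the first $k-1$ tokens, every lower direction dies out exponentially in the first $k$ tokens (Theorem 2.3). No ratio condition is imposed, and the earlier tokens need not converge.
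- **The staircase law.** Token $k$ approaches $E_k$ exponentially. Under a perturbation of fixed size, each token adds either no direction or exactly the next one (Theorem 2.4).
- **Sharpness.** The space $E_k$ cannot be replaced by $E_{k-1}$ for $k\le d$ (Theorem 3.1). The perturbation can be neither removed nor allowed to decay at an arbitrary exponential rate (Theorem 3.2).
- **Two clusters without convergent weights.** For symmetric values and nonnegative scalar scores on the leading plane, non-resonance implies that all tokens converge exponentially to the poles (Theorem 4.2). With a negative second eigenvalue, an oscillating temperature can trap a token (Theorem 4.3).

**Why earlier methods do not apply.** Left alone, a higher direction always outgrows a lower one. It can lose only if the input from earlier tokens keeps cancelling it. This looks like a coincidence of measure zero, but attention is a feedback mechanism, and Theorem 3.2 shows that it can maintain the cancellation on an open set. No argument that uses only genericity of the input can therefore prove the law for all schedules.

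**The approach.** Each eigen-coordinate of the token sequence solves the same triangular linear system, with its eigenvalue as a parameter. A very small coordinate needs a long time to affect the attention weights, so attention cannot react promptly to noise in its eigenvalue. We show that this noise breaks any cancellation. The argument continues analytically to uniform attention, whose matrix has a basis of nonnegative eigenvectors.

**Organization.** Section 2 states the law, Section 3 its sharpness, and Section 4 the application. The proofs are in the appendix.

## 2 Hierarchical Suppression and the Staircase Law

Fix a basis $\xi_1,\dots,\xi_d$ of unit vectors, not necessarily orthogonal, with dual basis $\ell_1,\dots,\ell_d$. We call the interval $[n,n+1)$ *layer* $n$.

**Assumption 2.1 (Base schedule).** The functions $\bar T(t)$ and $\bar\lambda_i(t)$ are deterministic and measurable, with $\|\bar T(t)\|\le M$ and $M^{-1}\le\bar\lambda_i(t)\le M$.

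**Assumption 2.2 (Jitter).** The random vectors $\theta_n=(\theta_{n,0},\dots,\theta_{n,d})\in J:=[\frac12,\frac32]^{d+1}$, $n\ge0$, are independent. The law of $\theta_n$ has a density bounded by $\rho_n$, where $\log\rho_n=o(n)$. In layer $n$,

$$T(t)=\theta_{n,0}\bar T(t),\qquad V(t)\xi_i=\lambda_i(t)\xi_i,\qquad \lambda_i(t)=\theta_{n,i}\bar\lambda_i(t).$$

For some $\gamma>0$, almost surely $\lambda_i(t)-\lambda_{i+1}(t)\ge\gamma$ for all $i<d$ and all $t$. The jitter is *persistent* if $\sup_n\rho_n<\infty$.

For example, suppose the $\bar\lambda_i$ are uniformly separated, and take the factors independent and uniform on $[1-\sigma_n,1+\sigma_n]$. Any small constant $\sigma_n=\sigma>0$ gives persistent jitter. The choice $\sigma_n=\sigma e^{-\sqrt n}$ is also allowed. Thus all the constant weights in Conjecture 1 of [10] are covered, after a perturbation whose total size over all layers is arbitrarily small.

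An input is *admissible* if $\ell_i(x_1(0))\ne0$ for all $i$. We say that direction $i$ is *extinct before token* $k$ if

$$\varepsilon(t):=\max_{j<k}|\ell_i(x_j(t))|$$

tends to zero exponentially. For persistent jitter we require only $\varepsilon(t)\to0$. When $k=1$ we set $\varepsilon=0$. Finally, put $c_k=\gamma e^{-3M}/k$.

**Theorem 2.3 (Hierarchical suppression).** *Under Assumptions 2.1 and 2.2, fix an admissible input. Almost surely, if direction $i$ is extinct before token $k$, then for every $m>i$,*

$$\max_{j\le k}|\ell_m(x_j(t))|\le e^{-c_kt+o(t)}\max_{j\le k}|\ell_i(x_j(t))|.$$

**Theorem 2.4 (Staircase law).** *Under Assumptions 2.1 and 2.2, fix an admissible input. Almost surely, for every $k\le L$:*

1. $\operatorname{dist}(x_k(t),E_k)\le e^{-c_kt+o(t)}$.
2. *If the jitter is persistent, the limit points of $x_1(t),\dots,x_k(t)$ span exactly a leading eigenspace $E_{r_k}$, where*
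$$r_1=1,\qquad r_k-r_{k-1}\in\{0,1\}\quad(k\ge2).$$

By Fubini's theorem, for almost every realization of the weights these conclusions hold for almost every input.

Part 1 constrains the first $d-1$ tokens. Part 2 constrains sequences of any length: no eigendirection is skipped, and each one needs its own token to bring it in. In the situation of [12], where the earlier tokens converge to $\pm\xi_1$, persistent jitter forces the next token into the particular plane $E_2$ at an exponential rate.

## 3 Sharpness of the Staircase Law

Every step of the staircase can be climbed.

**Theorem 3.1 (The full staircase occurs).** *For every constant $V$ with $d$ distinct positive eigenvalues, there is a constant $T$ such that (1), with $L=d$, has a hyperbolic sink satisfying*

$$\operatorname{span}(x_1^*,\dots,x_k^*)=E_k\qquad(k\le d).$$

*Under sufficiently small persistent jitter, almost surely $r_k=k$ for each admissible input near this sink.*

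The jitter cannot be dispensed with, even for a constant, symmetric, positive definite value matrix.

**Theorem 3.2 (Sharpness of the condition $\log\rho_n=o(n)$).** *Let $d=4$, $L=3$ and $V=\operatorname{diag}(4,\,2.01,\,2,\,1)$. There are a bounded, piecewise continuous $T(t)$ and a nonempty open set of inputs from which the tokens converge to a configuration with*

$$\operatorname{span}(x_1^*,x_2^*,x_3^*)=\operatorname{span}(e_1,e_2,e_4),\qquad x_3^*\notin E_3 .$$

*For some $\sigma>0$, this remains true under every choice of factors with $|\theta_{n,i}-1|\le\sigma e^{-n}$.*

Uniform factors of this size have $\log\rho_n=O(n)$. So $o(n)$ cannot be weakened to $O(n)$ in Theorem 2.4.

In the example, the third token is unstable in the direction $e_3$. The input available to correct it is exponentially small. The scores compensate by copying the error into another coordinate, amplifying it there, and feeding it back, over longer and longer intervals.

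## 4 Two Clusters under a Moving Hilltop

Nguyen et al. picture the boundary between the basins of the two poles as a hilltop that moves with the weights. They prove recurrence to the poles for convergent weights with a block structure, and they suggest that a rapidly moving hilltop may trap tokens. Theorem 2.3 reduces this question to the leading plane.

Call a bounded function $\chi$ *positive on average* if, for some $c>0$,

$$\int_s^t\chi\ge c(t-s)-o(t)\qquad\text{uniformly in }0\le s\le t .$$

Call it *negative on average* if $-\chi$ is positive on average. A function with a nonzero long-time mean is one or the other.

**Assumption 4.1 (Scalar leading block and non-resonance).** The basis is the standard one, $\xi_i=e_i$. The upper left $2\times2$ block of $T(t)$ is $m(t)I_2$ with $m(t)\ge0$, and the other entries are arbitrary. Almost surely, for $1\le p\le q$ with $p+q\le L$, the function

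$$\chi_{p,q}(t)=\frac{\lambda_2-p\lambda_1+q\lambda_1e^{-2m}}{p+qe^{-2m}}$$

is either positive or negative on average.

The function $\chi_{p,q}$ is the transverse growth rate of a token that is the $p$-th at its pole, with $q$ earlier tokens at the other pole. For $p>q$ we automatically have $\chi_{p,q}\le-\gamma/L$.

**Theorem 4.2 (Two-clustering).** *Under Assumptions 2.1, 2.2 and 4.1, almost surely and for almost every input, each token converges exponentially to $e_1$ or $-e_1$.*

The weights need neither converge nor vary slowly. The sign of the second eigenvalue matters here.

**Theorem 4.3 (Trapping when $\lambda_2<0$).** *Let $V=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1>0>\lambda_2$. There are a length $L$, a periodic function $m(t)$ taking two positive values, and a nonempty open set of inputs on which, for $T(t)=m(t)I_2$, the last token stays a positive distance from both poles.*

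**Remark 4.4 (Limitations).** As in [12], the eigenvectors do not change with depth and there is no feed-forward block. Assumption 4.1 neither contains nor is contained in the block condition of [12]. The scores in Theorem 3.2 depend on time, and we do not decide whether the staircase law holds for almost every input when the weights are exactly constant.

## 5 Conclusion

Queries and keys can keep tokens away from the top eigenvector and can even preserve full rank. For values with fixed eigenvectors and a separated positive spectrum, an arbitrarily small persistent jitter nevertheless forces directions to enter in spectral order, at most one per token. Token $k$ still approaches $E_k$ when the jitter decays subexponentially, and it may fail to do so when the jitter decays exponentially.

# Appendix

## A Related Works

**Token dynamics and rank collapse.** Loss of rank in pure attention was identified in [6]. The causal model (1) and the dimension-reduction question come from [10]. Hierarchical suppression, the induction on tokens, and the scalar equation in Appendix E come from [12]. Yi [15] constructs off-axis sinks, and observes in an example that inserting a sufficiently high eigenvalue destabilizes one. That observation is a local instance of the rule that directions are not skipped. Random value matrices in a diffusive scaling are studied in [7].

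**Perturbed matrix products.** The principle that noise keeps a vector out of slowly growing directions is classical [16], and non-stationary products are treated in [2, 3, 9]. Here the noise preserves a flag, and the matrices depend nonlinearly on the vector being propagated, so we give a direct proof. The decoupling step in Lemma C.2 is a standard device; see [5].

**Stability of time-varying systems.** Theorem 3.2 uses longer and longer phases of expansion and contraction, as in Perron's examples [13]. Its last step is the classical Lyapunov–Malkin stability argument; see [11]. Theorem 4.3 uses standard averaging.

## B Setting

Fix $k$. Let $A=(a_{jl})_{j,l\le k}$ be the lower triangular attention matrix, and set

$$D_j=\Big\langle x_j,\sum_{l\le j}a_{jl}Vx_l\Big\rangle,\qquad D=\operatorname{diag}(D_j),\qquad X^{(i)}=\big(\ell_i(x_1),\dots,\ell_i(x_k)\big)^\top .$$

Applying $\ell_i$ to (1) gives

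$$\dot X^{(i)}=(\lambda_iA-D)X^{(i)} . \tag{2}$$

The coefficients are bounded, the off-diagonal ones are nonnegative, and $a_{jj}\ge e^{-3M}/k$. The diagonal entries of the propagator are

$$\phi^{(i)}_j(s,t)=\exp\int_s^t(\lambda_ia_{jj}-D_j).$$

For $m>i$ they satisfy

$$\phi^{(m)}_j(s,t)\le e^{-c_k(t-s)}\phi^{(i)}_j(s,t). \tag{3}$$

For an admissible input, $X^{(i)}_1$ never vanishes. We write $|\cdot|$ for the Euclidean norm and $\|X\|$ for the maximum norm of a vector. Positive constants $C,c,\alpha$ may change from line to line.

**Structure of the proofs.** Appendix C shows that an extinct direction grows at least as fast as the diagonal entry $\phi_k^{(i)}$, up to a subexponential factor. Together with (3), this proves the results of Section 2. Appendix D constructs the examples, Appendix E treats two-clustering, and Appendix F contains two auxiliary lemmas.

## C Deriving the Staircase Law

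Fix $i\le d$ and $k\le L$. Write $X=X^{(i)}$, $\phi=\phi_k^{(i)}$, and

$$\psi(t)=\log\|X(t)\|-\log\phi(0,t).$$

By (2), $\psi$ is Lipschitz with a deterministic constant. It decreases only through cancellation or decay of the earlier entries of $X$.

**Proposition C.1.** *Fix an admissible input. Almost surely, if direction $i$ is extinct before token $k$, then*

$$\sup_{0\le s\le t}\big(\psi(s)-\psi(t)\big)=o(t).$$

In Sections C.1 and C.2 the constants depend only on $M$, $k$ and the basis.

### C.1 The Shadow System

Fix an integer starting time, relabel it as $0$, and fix the first $k$ tokens at that time. Split $\theta_n$ into $\eta_n=\theta_{n,i}$ and the vector $v_n$ of its other $d$ coordinates.

The *shadow tokens* $\hat x_j$ start from the same state and solve (1) with $\lambda_i$ replaced by $0$. Their matrices $\hat A,\hat D$ do not depend on any $\eta_n$. Let $G_n=G_n(v_n,\eta_n)$ be the propagator over $[n,n+1]$ of

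$$\dot{\hat X}=(\eta_n\bar\lambda_i\hat A-\hat D)\hat X. \tag{4}$$

It also depends on $v_0,\dots,v_{n-1}$, through $\hat x(n)$. The following properties hold uniformly in $\hat x(n)$ and in the base schedule.

**(G1)** For parameters in $[0,2]^{d+1}$, the matrix $G_n$ is lower triangular and entrywise nonnegative, with diagonal entries at least $1/C$.

**(G2)** The maps $G_n$ and $G_n^{-1}$ extend holomorphically to a fixed complex neighborhood of $[0,2]^{d+1}$, with norms at most $C$.

**(G3)** $G_n(0,\eta)=\exp(\eta\tau_nS)$, where $\tau_n=\int_n^{n+1}\bar\lambda_i\in[M^{-1},M]$ and $S_{jl}=\frac1j\mathbf 1_{l\le j}$.

Property (G1) follows from the signs in (4). For (G2), extend the inner product bilinearly. The shadow vector field is then holomorphic and bounded on a fixed complex neighborhood of the real states and parameters. By Grönwall's inequality, solutions with nearly real parameters stay in that neighborhood for unit time, and so they depend holomorphically on the parameters. For (G3), at $v_n=0$ the shadow scores and values vanish, so $\hat A=S$ and $\hat D=0$.

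The vectors $f_s=\big(\binom{j-1}{s-1}\big)_{j\le k}$, $1\le s\le k$, satisfy $Sf_s=f_s/s$, because

$$\frac1j\sum_{l\le j}\binom{l-1}{s-1}=\frac1j\binom js=\frac1s\binom{j-1}{s-1}.$$

They form a basis, and their entries are nonnegative and nondecreasing in $j$.

**Lemma C.2 (Cancellation is unlikely).** *Let $X\in\mathbb R^k$ with $X_1\ne0$. Let $b\in[0,\infty)^k$, with $b_k=1$, be any measurable function of $v_0,\dots,v_{k-1}$. For every $\delta>0$,*

$$\operatorname{Leb}\big\{(\theta_0,\dots,\theta_{k-1})\in J^k:\ |b\cdot G_{k-1}\cdots G_0X|<\delta\|X\|\big\}\le C\delta^\alpha .$$

*Proof.* Lebesgue measure on $J^k$ is a probability measure, and we use probabilistic language for it. Put $\omega_j=\max_{l\le j}|X_l|>0$ and $\Omega=\operatorname{diag}(\omega_j)$. For a lower triangular $B$, let $\tilde B=\Omega^{-1}B\Omega$. This conjugation preserves signs and diagonal entries, and it does not increase the modulus of any entry. Hence (G1) and (G2) hold for $\tilde G_n$. Set

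$$z_n=\Omega^{-1}G_{n-1}\cdots G_0X,\qquad R_n=e^{\tau_nS}.$$

Then $|z_0|\ge1$, and $|z_n|\le C$ for $n\le k$.

*Step 1: a nearly invariant subspace contains a positive vector.* Write $Y=\Omega z_n=\sum_sy_sf_s$. The inverse of $G_{n-1}\cdots G_0$ is bounded and lower triangular, so $\max_{l\le j}|Y_l|\ge\omega_j/C$.

The numbers $e^{\tau_n/s}$, $s\le k$, are uniformly separated. Thus there is a polynomial $q$ of degree less than $k$, with bounded coefficients, such that $q(e^{\tau_n/s})=\operatorname{sign}y_s$. Since each $f_s$ is nonnegative and nondecreasing,

$$\big(q(R_n)Y\big)_j=\sum_s|y_s|(f_s)_j\ge\max_{l\le j}|Y_l|\ge\omega_j/C.$$

So $q(\tilde R_n)z_n$ has norm at most $C$ and all entries at least $1/C$.

Let $H$ be a subspace containing $z_n$, with orthogonal projection $\Pi$. Call $H$ *nearly invariant* if all entries of $(I-\Pi)\tilde R_n\Pi$ have modulus less than $\epsilon_0$. In that case, induction on $s$ gives $|(I-\Pi)\tilde R_n^sz_n|\le C\epsilon_0$ for $s<k$. Fix the constant $\epsilon_0$ small enough. Then $\Pi q(\tilde R_n)z_n\in H$ also has norm at most $C$ and all entries at least $1/C$.

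*Step 2: otherwise the dimension grows.* Take independent copies $\eta_n'$ of $\eta_n$, and write $G_n'=G_n(v_n,\eta_n')$. Define

$$\mathcal Z_0=\{z_0\},\qquad \mathcal Z_{n+1}=\tilde G_n\mathcal Z_n\cup\tilde G_n'\mathcal Z_n .$$

Let $K_n$ be the convex hull of $\mathcal Z_n\cup(-\mathcal Z_n)$. Fix $\delta\in(0,1)$. We construct subspaces $H_n\ni z_n$ of dimension $n+1$, determined by the variables of index less than $n$, such that

$$\{h\in H_n:|h|\le(\delta/C)^n\}\subset K_n. \tag{5}$$

Start with $H_0=\mathbb Rz_0$, and stop as soon as $H_n$ is nearly invariant.

If $H_n$ is not nearly invariant, take the first entry that violates the condition. It gives $h\in H_n$ and $g\perp H_n$, both of norm at most $1$, with $|g\cdot\tilde R_nh|\ge\epsilon_0$. The function

$$F(v_n,\eta_n,\eta_n')=g\cdot\tilde G_n^{-1}\tilde G_n'h$$

is bounded and holomorphic by (G2), and $|F(0,0,1)|\ge\epsilon_0$ by (G3). By Lemma F.1, the conditional probability that $|F|<\delta$ is at most $C\delta^\alpha$. On that event we declare failure.

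Otherwise $\tilde G_n^{-1}\tilde G_n'h$ is at distance at least $\delta$ from $H_n$. Set

$$H_{n+1}=\tilde G_nH_n+\mathbb R\,\tilde G_n'h .$$

Each unit vector of $H_{n+1}$ has the form $\tilde G_nh_0+s\tilde G_n'h$, with $h_0\in H_n$ and $|h_0|+|s|\le C/\delta$. This proves (5) for $n+1$.

The whole space is invariant. So, outside an event of probability $C\delta^\alpha$, the construction stops successfully at some $n\le k-1$. By Step 1 and (5), $K_n$ then contains a vector with all entries at least $\delta^k/C$. Applying the remaining matrices $\tilde G$ and using (G1), the same holds for $K_k$. Since $b\ge0$, $b_k=1$ and $\omega_k=\|X\|$, there is a constant $C_0$ with

$$\max_{z\in\mathcal Z_k}|b\cdot\Omega z|\ge\delta^k\|X\|/C_0. \tag{6}$$

*Step 3: decoupling.* Let $\mathcal E$ be the event $|b\cdot G_{k-1}\cdots G_0X|<\delta^k\|X\|/C_0$. Let $\mathcal E^*$ be the event that this inequality holds for all $2^k$ ways of choosing $\eta_n$ or $\eta_n'$ in each layer. The vector $b$ is the same for all these choices, so (6) gives $\mathbb P(\mathcal E^*)\le C\delta^\alpha$.

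For fixed $v=(v_0,\dots,v_{k-1})$, applying the Cauchy–Schwarz inequality once in each $\eta_n$ gives $\mathbb P(\mathcal E\mid v)^{2^k}\le\mathbb P(\mathcal E^*\mid v)$. By Jensen's inequality, $\mathbb P(\mathcal E)^{2^k}\le C\delta^\alpha$. Renaming $\delta$ and $\alpha$ finishes the proof. ∎

### C.2 The True System on a Long Window

**Lemma C.3.** *There are $C_*,\alpha>0$ with the following property. Let $n\ge0$ and $N\ge k$ be integers. Fix a state at time $n$ with $X_1(n)\neq0$ and $\varepsilon(n)\le e^{-C_*N}$, and fix $\theta_{n+k},\dots,\theta_{n+N-1}\in J$. For $0\le u\le N$,*

$$\operatorname{Leb}\big\{(\theta_n,\dots,\theta_{n+k-1})\in J^k:\ \psi(n+N)<\psi(n)-u\big\}\le C_*e^{-\alpha u}.$$

*Proof.* We may take $n=0$ and $u\ge1$. The first $k-1$ entries of $X$ solve a closed linear system, so $\varepsilon(t)\le e^{Ct}\varepsilon(0)$. Variation of constants gives

$$\big|X_k(N)/\phi(0,N)-X_k(0)\big|\le e^{C_1N}\varepsilon(0).$$

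**Case 1: $\|X(0)\|\ge2e^{C_1N}\varepsilon(0)$.** Then $\|X(0)\|=|X_k(0)|$, and $\psi(N)\ge\psi(0)-\log2$. The set in question is empty.

**Case 2: $\|X(0)\|<2e^{C_1N}\varepsilon(0)$.** The true and shadow vector fields differ along the true trajectory by at most $C\|X(t)\|\le Ce^{Ct}\|X(0)\|$. By Grönwall's inequality, on $[0,N]$,

$$|x-\hat x|+\|A-\hat A\|+\|D-\hat D\|\le e^{CN}\|X(0)\|.$$

Let $\hat X$ solve (4) with $\hat X(0)=X(0)$, and let $\hat\phi$ be the last diagonal entry of its propagator. Compare the linear systems solved by $X/\phi$ and $\hat X/\hat\phi$. This gives

$$\left|\frac{X_k(N)}{\phi(0,N)}-\frac{\hat X_k(N)}{\hat\phi(0,N)}\right|\le e^{C_2N}\|X(0)\|^2\le e^{-N}\|X(0)\|,$$

provided $C_*\ge C_1+C_2+2$. Therefore $\psi(N)<\psi(0)-u$ implies

$$|\hat X_k(N)|/\hat\phi(0,N)<2e^{-u}\|X(0)\|.$$

Let $b$ be the last row of the propagator of (4) over $[k,N]$, divided by $\hat\phi(k,N)$. Then $b\ge0$, $b_k=1$, and $b$ does not depend on $\eta_0,\dots,\eta_{k-1}$. Since $\hat\phi(0,k)\le C$, the last inequality yields

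$$|b\cdot G_{k-1}\cdots G_0X(0)|<Ce^{-u}\|X(0)\|.$$

Now apply Lemma C.2. ∎

*Proof of Proposition C.1.* Let $\mathcal B(n,N,u)$ be the event that $\varepsilon(n)\le e^{-C_*N}$ and $\psi(n+N)<\psi(n)-u$. Independence and Lemma C.3 give

$$\mathbb P\big(\mathcal B(n,N,u)\mid\theta_0,\dots,\theta_{n-1}\big)\le C_*\rho_n\cdots\rho_{n+k-1}\,e^{-\alpha u}. \tag{7}$$

Write $\Delta(t)=\sup_{s\le t}(\psi(s)-\psi(t))$.

*Exponential extinction.* Fix $\kappa\in\{\frac12,\frac13,\dots\}$ and an integer $t_0\ge k/\kappa$. Put $N_j=\lceil\kappa t_j\rceil$ and $t_{j+1}=t_j+N_j$. By (7), the event $\mathcal B(t_j,N_j,\kappa N_j)$ has probability at most $e^{-\alpha\kappa^2t_j+o(t_j)}$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur, for each $\kappa$.

Suppose $\varepsilon$ decays exponentially and $\kappa$ is small. Then $\varepsilon(t_j)\le e^{-C_*N_j}$ for large $j$, so $\psi$ loses at most $\kappa N_j$ on each late window. An interval $[s,t]$ consists of whole windows and at most two partial ones. Hence

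$$\Delta(t)\le\kappa t+2C(\kappa t+1)+O(1).$$

Divide by $t$, let $t\to\infty$, and then let $\kappa\to0$.

*Persistent jitter.* Fix $N\ge k$. The events $\mathcal B(jN,N,\sqrt N)$ have conditional probability at most

$$p_N=C_*(\sup_n\rho_n)^ke^{-\alpha\sqrt N}.$$

By the strong law for bounded martingale differences, their upper frequency is almost surely at most $p_N$. If $\varepsilon(t)\to0$, the condition on $\varepsilon$ holds on every late window. Each window loses at most $CN$, so

$$\limsup_{t\to\infty}\Delta(t)/t\le N^{-1/2}+Cp_N.$$

Let $N\to\infty$. ∎

### C.3 Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* Direction $i$ is extinct before every token $j\le k$. Put $M_j(t)=\max_{l\le j}|X^{(i)}_l(t)|$. Proposition C.1 for the first $j$ tokens, together with (3), gives

$$\phi^{(m)}_j(s,t)\,M_j(s)\le e^{-c_k(t-s)+o(t)}M_j(t), \tag{8}$$

uniformly in $s\le t$. We prove by induction on $j$ that $|X_j^{(m)}(t)|\le e^{-c_kt+o(t)}M_j(t)$. By (2),

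$$X^{(m)}_j(t)=\phi_j^{(m)}(0,t)X_j^{(m)}(0)+\int_0^t\phi_j^{(m)}(s,t)\,\lambda_m\sum_{l<j}a_{jl}X^{(m)}_l(s)\,ds.$$

The first term obeys the bound by (8), since $M_j(0)>0$. In the integral, the induction hypothesis gives $|X_l^{(m)}(s)|\le e^{-c_ks+o(t)}M_j(s)$ uniformly in $s\le t$. By (8), the integrand is at most $e^{-c_kt+o(t)}M_j(t)$. The factor $t$ from integration is absorbed in $e^{o(t)}$. ∎

*Proof of Theorem 2.4.* Direction $1$ is extinct before token $1$. If the first $k-1$ tokens approach $E_{k-1}$ exponentially and $k\le d$, then direction $k$ is extinct before token $k$. Since the coordinates are bounded, Theorem 2.3 proves part 1 by induction.

For part 2, the limit points of $x_1$ span $E_1$. Suppose those of the first $k-1$ tokens span $E_r$ with $r<d$. Then direction $r+1$ is extinct before token $k$, so $x_k$ approaches $E_{r+1}$. The new span lies between $E_r$ and $E_{r+1}$, and therefore equals one of them. If $r=d$, the span cannot change. ∎

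## D Constructing the Sharp Examples

### D.1 Proof of Theorem 3.1

Write $T(y,x)=\langle y,Tx\rangle$. We define this bilinear form on $E_1,E_2,\dots$ in turn, starting with $x_1^*=\xi_1$ and $T(\xi_1,\xi_1)=0$.

Suppose $T$ is defined on $E_{k-1}$ and that $x_1^*,\dots,x_{k-1}^*$ is a basis of this space. For numbers $b_j,h$, a linear form $g$ on $E_{k-1}$, and $\epsilon>0$, set

$$T(\xi_k,x_j^*)=b_j,\qquad T(q,\xi_k)=g(q)/\epsilon\quad(q\in E_{k-1}),\qquad T(\xi_k,\xi_k)=h+\log(1/\epsilon).$$

Freeze the earlier tokens, and write $x_k=y=(\xi_k+\epsilon q)/|\xi_k+\epsilon q|$ with $q\in E_{k-1}$. Let $W$ be the restriction of $V-\lambda_k$ to $E_{k-1}$. Equation (1) becomes

$$\dot q=a_{kk}\Big[Wq+\frac{|\xi_k+\epsilon q|}{\epsilon}\sum_{j<k}e^{T(y,x_j^*)-T(y,y)}Vx_j^*\Big].$$

In $C^1$ on bounded sets of $q$,

$$T(y,x_j^*)=b_j+O(\epsilon),\qquad T(y,y)=\log\tfrac1\epsilon+h+g(q)+O\big(\epsilon\log\tfrac1\epsilon\big).$$

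So the bracket converges locally in $C^1$ to $Wq+e^{-h-g(q)}f$, where $f=\sum_je^{b_j}Vx_j^*$.

As the $b_j$ vary, $f$ fills an open cone in $E_{k-1}$. Choose it with all its eigen-coordinates in $E_{k-1}$ nonzero. Since $W$ has distinct eigenvalues, $f$ is then a cyclic vector of $W$. The pole assignment theorem [14] says that, for a cyclic $f$, the matrix $W-fg$ can be given any real monic characteristic polynomial of degree $k-1$. Choose $g$ so that its eigenvalues are negative.

Put $q^*=-W^{-1}f$ and $h=-g(q^*)$. The limiting field vanishes at $q^*$, with Jacobian $W-fg$. For small $\epsilon$ this sink persists, and the positive factor $a_{kk}$ does not affect its stability. It defines $x_k^*\in E_k\setminus E_{k-1}$.

At this equilibrium, (2) gives $D_k=a_{kk}\lambda_k$. The eigenvalues of token $k$ transverse to $E_k$ are therefore $a_{kk}(\lambda_m-\lambda_k)<0$, $m>k$, however $T$ is extended later. This also holds for $k=1$. The full Jacobian is block triangular by causality, so the configuration is a hyperbolic sink.

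Small Lyapunov neighborhoods of a sink remain forward invariant under uniformly small perturbations of the field. On such a neighborhood $\ell_k(x_k)$ stays away from zero, so Theorem 2.4 gives $r_k=k$. ∎

### D.2 Proof of Theorem 3.2

In this proof $\gamma=1/100$ and $(\lambda_1,\dots,\lambda_4)=(4,2+\gamma,2,1)$. Use the coordinates

$$x_2=(p,1,z,z')/S_2,\qquad x_3=(q_1,q_2,q_3,1)/S_3,$$

where $S_2,S_3$ are the normalizing factors. On the invariant set $\{x_1=e_1,\ z'=0\}$,

$$
\begin{aligned}
\dot p&=a_{22}(2-\gamma)p+4(1-a_{22})S_2,\qquad \dot z=-\gamma a_{22}z,\\
\dot q_i&=a_{33}(\lambda_i-1)q_i+S_3\lambda_i\big(a_{31}\mathbf 1_{i=1}+a_{32}x_{2,i}\big),\qquad i=1,2,3.
\end{aligned}\tag{9}
$$

**Step 1: a reference trajectory.** For now, treat the attention weights as free controls. With $a_{22}=4/5$, token 2 has an equilibrium with $z=0$ and $x_{2,1}=-1/(2-\gamma)$. With $a_{31}=a_{32}=b>0$ small, the implicit function theorem gives an equilibrium of token 3 with $q_3=0$ and $q_1,q_2=O(b)$. This is the configuration $x^*$ of the theorem.

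There $\partial\dot p/\partial a_{22}\ne0$. The matrix $\partial(\dot q_1,\dot q_2)/\partial(a_{31},a_{32})$ is invertible at $b=0$, where it is triangular with diagonal entries $4$ and $\lambda_2x_{2,2}$. Hence, near $x^*$, the weights are smooth functions of the state and of the velocities $\dot p,\dot q_1,\dot q_2$. Their derivatives are bounded uniformly for small $b$. The other two equations become

$$
\dot z=-\gamma z\,\frac{4S_2-\dot p}{4S_2-(2-\gamma)p},\qquad 
\dot q_3=a_{33}q_3+\frac{\lambda_3}{\lambda_2}z\big(\dot q_2-a_{33}(1+\gamma)q_2\big). \tag{10}
$$

Hold $p,q_1,q_2$ at their equilibrium values. Then (10) is an autonomous planar system. It has a saddle at the origin, with eigenvalues $-\gamma':=-4\gamma/5$ and $1-2b$. Its stable manifold is a smooth graph over $z$, of slope $O(b)$ at $0$. Our reference trajectory is a branch of this manifold with $z>0$. It converges to $x^*$, and $z(t)\asymp e^{-\gamma't}$.

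**Step 2: two weakly controlled pairs.** Let $(\mathsf x,\mathsf y)$ be a variation along the reference of either $(p,z)$ or $(q_2,q_3)$, with the other variables and $\dot q_1$ held fixed. By (10),

$$\dot{\mathsf y}=\mu\mathsf y+g_1\mathsf x+g_2\dot{\mathsf x}.$$

Here $\mu,g_1,g_2$ are smooth functions of $z(t)$, and $g_1,g_2$ vanish at $z=0$. The variable $\zeta=\mathsf y-g_2\mathsf x$ satisfies

$$\dot\zeta=\mu\zeta+g\,\mathsf x,\qquad g=g_1+\mu g_2-\dot g_2=g_1+(\mu|_{z=0}+\gamma')g_2+O(z^2). \tag{11}$$

We check that $g/z$ has a nonzero limit in both cases.

For $(p,z)$ we have $\mu|_{z=0}=-\gamma'$. The limit is the $p$-derivative of $-4\gamma/(4-(2-\gamma)p/S_2)$, which is nonzero.

For $(q_2,q_3)$, both $q_2$ and $\lim q_3/z$ are $O(b)$. Up to errors $O(b)$, the limits of $\mu$, $g_1/z$ and $g_2/z$ are therefore $1$, $-(1+\gamma)\lambda_3/\lambda_2$ and $\lambda_3/\lambda_2$. Thus

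$$\lim g/z=(\gamma'-\gamma)\lambda_3/\lambda_2+O(b).$$

Fix $b$ so small that this is nonzero. In both cases, $C^{-1}e^{-\gamma t}\le|g(t)|\le1$ for large $t$.

**Step 3: realizing feedback by scores.** The weights are in smooth bijection with the three score differences

$$s_2=\langle x_2,T(x_1-x_2)\rangle,\qquad s_3=\langle x_3,T(x_1-x_2)\rangle,\qquad s_3'=\langle x_3,T(x_1-x_3)\rangle.$$

At each late point of the reference trajectory, choose $T$ in three stages.

- The vectors $x_2,x_3,e_2,e_3$ form a basis. So the choice of $T(x_1-x_2)$ lets us prescribe $s_2$, $s_3$, $\partial_{q_2}s_3$ and $\partial_{q_3}s_3$.
- The vectors $x_1-x_2,\ \partial_px_2,\ \partial_zx_2$ form a basis of $E_3$. The choice of $T$ on the last two lets us prescribe $\partial_ps_2$ and $\partial_zs_2$.
- The vector $Te_4$ affects none of these. It enters $s_3'$ through $-S_3^{-2}\langle(q,1),Te_4\rangle$, so it lets us prescribe $s_3'$ and its full gradient in $q$.

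Both bases remain bases at $x^*$. Hence bounded, piecewise continuous prescriptions give a bounded, piecewise continuous $T(t)$.

Prescribe the values of $s_2,s_3,s_3'$ to reproduce the reference weights. The reference is then a solution of (1). By the invertibility in Step 1, the prescribed derivatives let us choose freely

$$\frac{\partial\dot p}{\partial(p,z)}\qquad\text{and}\qquad\frac{\partial(\dot q_1,\dot q_2)}{\partial(q_2,q_3)} .$$

Through $\partial_{q_1}s_3'$ we can also choose $\partial\dot q_1/\partial q_1$. Indeed, (9) gives $\partial\dot q_1/\partial s_3'=4S_3b(1+x_{2,1})\ne0$ at $x^*$.

Choose $\partial\dot q_1/\partial(q_1,q_2,q_3)=(-1,0,0)$. For each pair in Step 2, choose $\dot{\mathsf x}=k_1\mathsf x+k_2\zeta$, with the gains that Lemma F.2 provides for (11).

**Step 4: stability.** Shift time so that the construction starts at $0$. Order the variables as

$$x_1;\qquad z';\qquad(p,z);\qquad q_1;\qquad(q_2,q_3).$$

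The full variational equation along the reference is block lower triangular with bounded coefficients. For the block $z'$ we use that $\dot z'=-a_{22}(1+\gamma)z'$ when $x_1=e_1$.

The blocks $x_1$, $z'$ and $q_1$ contract at rate at least $1/2$. The other two have propagators bounded by $Ce^{-(t-s)+5\gamma t}$. By variation of constants, the full propagator satisfies

$$\|\Phi(t,s)\|\le C(1+t)^4e^{-(t-s)/2+10\gamma t}\le Ce^{-(t-s)/2+\kappa t},\qquad\kappa=0.11 .$$

Let $\Delta(t)$ be the deviation of a nearby solution from the reference, in local coordinates. The field has bounded second derivatives, and the permitted factors change it by at most $C\sigma e^{-t}$. Therefore, while $\Delta$ is small,

$$|\Delta(t)|\le Ce^{-(1/2-\kappa)t}|\Delta(0)|+C\int_0^te^{-(t-s)/2+\kappa t}\big(|\Delta(s)|^2+\sigma e^{-s}\big)ds.$$

Put $w(t)=\sup_{s\le t}e^{(1/2-\kappa)s}|\Delta(s)|$. Since $2\kappa<1/2$, we obtain

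$$w(t)\le C\big(|\Delta(0)|+\sigma+w(t)^2\big).$$

If $|\Delta(0)|$ and $\sigma$ are small, continuity keeps $w$ small for all time. Thus $\Delta(t)\to0$, and the solution converges to $x^*$. ∎

## E Non-Convergent Weights and the Moving Hilltop

Suppose $N_+$ earlier tokens sit at $e_1$ and $N_-$ sit at $-e_1$. The next token $y$ then follows the *frozen field*

$$a\,\mathbf P_y(Vy)+\lambda_1b\,\mathbf P_y(e_1). \tag{12}$$

Here $a$ is its self-attention weight, and $b$ is its total weight on $e_1$ minus its total weight on $-e_1$.

Suppose the leading block of $T$ is $mI_2$ and $y\in E_2$. Then $s=y_1$ obeys $\dot s=(1-s^2)F(t,s)$, where

$$F=(\lambda_1-\lambda_2)as+\lambda_1b,\qquad a=\frac{e^m}Z,\qquad b=\frac{N_+e^{ms}-N_-e^{-ms}}Z,$$

and $Z=e^m+N_+e^{ms}+N_-e^{-ms}$. Since $\partial_sa=-mab$ and $\partial_sb=m(1-a-b^2)$,

$$\partial_sF=(\lambda_1-\lambda_2)a+m\big[\lambda_1(1-a-b^2)-(\lambda_1-\lambda_2)sab\big]. \tag{13}$$

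From $|b|\le1-a$ we get $1-a-b^2\ge a(1-a)\ge a|b|$. So the bracket is nonnegative when $\lambda_2\ge0$. Under the hypotheses of Theorem 4.2 it follows that $C^{-1}\le\partial_sF\le C$.

### E.1 Proof of Theorem 4.2

Fix a realization for which Assumption 4.1 holds and for which Theorem 2.3 and Proposition C.1 hold for almost every input. The first token converges exponentially to a pole.

We argue by induction and Fubini's theorem. Fix typical initial positions for the first $k-1$ tokens, so that these converge exponentially to poles. By the symmetry $x\mapsto-x$, assume $N_+\ge N_-$. Write $y=x_k$ and

$$\chi_+=\chi_{N_++1,N_-}\le-\gamma/L,\qquad \chi_-=\chi_{N_-+1,N_+}=F(t,-1).$$

Fix a sufficiently small $c>0$. The field of $y$ equals (12) plus an error of $C^1$ norm $O(e^{-ct})$. Direction 2 is extinct before token $k$, so for almost every $y(0)$,

$$\operatorname{dist}(y(t),E_2)\le e^{-ct}\quad\text{for large }t, \tag{14}$$

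and the conclusion of Proposition C.1 holds with $i=2$. We consider only such trajectories.

**Step 1: capture by a pole.** Near $\pm e_1$, the radius $\varrho=|(y_2,\dots,y_d)|$ satisfies

$$\dot\varrho\le(\chi_\pm+C\varrho)\varrho+Ce^{-ct}.$$

Hence, if $e_1$ is a limit point of $y$, then $y\to e_1$ exponentially.

Suppose next that $\chi_-$ is negative on average with rate $c'$, and that $|y(t_0)+e_1|\le e^{-\delta t_0}$ for some $\delta>0$ and arbitrarily large $t_0$. As long as $C\varrho\le c'/2$,

$$\varrho(t)\le e^{o(t)}\Big(e^{-c'(t-t_0)/2-\delta t_0}+C\int_{t_0}^te^{-c'(t-s)/2-cs}ds\Big).$$

For large $t_0$, the right side is exponentially small in $t$ for all $t\ge t_0$. So $y\to-e_1$ exponentially.

Call a trajectory *uncaptured* if neither criterion applies. We show that uncaptured trajectories form a null set.

**Step 2: coordinates between the poles.** Where $y_2\ne0$, put

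$$u=\operatorname{arsinh}(y_1/|y_2|),\qquad w=(y_3,\dots,y_d)/|y_2|.$$

The frozen field becomes

$$\dot u=a(\lambda_1-\lambda_2)\tanh u+\lambda_1b\sqrt{1+|w|^2\operatorname{sech}^2u},\qquad\dot w_i=a(\lambda_i-\lambda_2)w_i .$$

It is bounded in $C^2$ on $\mathbb R\times\{|w|\le1\}$. In these coordinates the error has $C^1$ norm $O(e^{K|u|-ct})$ for some constant $K\ge1$. Let $\epsilon=c/(4K)$, and define the convex region

$$\mathcal R_t=\{|u|\le\epsilon t,\ |w|\le e^{-ct/2}\}.$$

By (14), at late times the condition $|u|\le\epsilon t$ already places $y$ in $\mathcal R_t$. On $\mathcal R_t$, up to errors $O(e^{-ct/2})$,

$$
\dot u=F(t,\tanh u),\qquad 
\frac{\partial(\dot u,\dot w)}{\partial(u,w)}=\begin{pmatrix}\partial_sF\,\operatorname{sech}^2u&O(1)\\0&\operatorname{diag}\big(a(\lambda_i-\lambda_2)\big)\end{pmatrix}. \tag{15}
$$

An uncaptured trajectory eventually stays away from $e_1$. So for some $R$ it has $u\le R$ at all late times at which $u$ is defined.

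**Step 3: $\chi_-$ is positive on average.** If $y\to-e_1$, then $\lambda_2a_{kk}-D_k=\chi_-+o(1)$, so $\phi_k^{(2)}(0,t)$ grows exponentially. Proposition C.1 would make $X^{(2)}$ unbounded, which is impossible.

After enlarging $R$, an uncaptured trajectory therefore has $|u(t_0)|\le R$ for arbitrarily large $t_0$. Since $F\ge\chi_-$, (15) gives, for some $c'>0$,

$$u(t)\ge-R-1+c'(t-t_0)-o(t)$$

as long as $|u|\le\epsilon t$. For large $t_0$, the coordinate $u$ never reaches $-\epsilon t$ and eventually exceeds $R$. This is a contradiction, so no trajectory is uncaptured.

**Step 4: $\chi_-$ is negative on average.** By Step 1 and (14), an uncaptured trajectory has $|y_2|\ge e^{-o(t)}$. Thus $-o(t)\le u\le R$. By (15),

$$\dot u\le\chi_-+C_R\operatorname{sech}^2u+O(e^{-ct/2}).$$

Integrating shows that $\int^t\operatorname{sech}^2u$ grows at least linearly. In particular, $u\not\to-\infty$.

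Take two uncaptured trajectories $(u,w)$ and $(\tilde u,\tilde w)$ with the same sign of $y_2$, both in $\mathcal R_t\cap\{u\le R\}$ for $t\ge t_0$. Put $U=\tilde u-u$ and $W=|\tilde w-w|$. While $U>0$, (15) and the mean value theorem give

$$\dot U\ge\big(c_R\operatorname{sech}^2u-Ce^{-ct/2}\big)U-CW,\qquad \dot W\le-c_kW+Ce^{-ct/2}(U+W),$$

with $c_R>0$. Let $\nu=\frac12\min(c_k,c/2)$. For large $t_0$, the ratio $e^{\nu t}W/U$ decreases whenever it lies in $[\frac12,1]$. So the cone $\{W<e^{-\nu t}U\}$ is forward invariant. Inside it,

$$\dot U\ge\big(c_R\operatorname{sech}^2u-Ce^{-\nu t}\big)U,$$

and hence $U\to\infty$. This contradicts $U\le R-u$, because $u\not\to-\infty$.

Any two such trajectories therefore satisfy $|U|\le e^{\nu t_0}W$ at time $t_0$. Their positions at that time lie on a Lipschitz graph over $w$, which is a null set. The flow up to time $t_0$ is a diffeomorphism. Taking the union over large integers $t_0,R$ and the two signs of $y_2$ completes the induction. ∎

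### E.2 Proof of Theorem 4.3

Rescale time so that $V=\operatorname{diag}(1,-\delta)$ with $\delta>0$. Fix an integer $N>2+\delta$ and let $L=N+2$. Place the first token at $-e_1$ and the next $N$ tokens at $e_1$. For every $m\ge0$ this is a sink of the first $N+1$ tokens, since $\chi_{1,0}$ and all $\chi_{p,1}$ are negative.

For the last token, write $F_m$ for $F$ with $N_+=N$ and $N_-=1$. We have

$$F_0(s)=\frac{(1+\delta)s+N-1}{N+2}>0\qquad\text{on }[-1,1].$$

Fix a small $m_0>0$ for which $F_{m_0}$ is also positive there.

Evaluate $F_m$ at $s_m=-1+1/m$ and let $m\to\infty$. Then $a\to a_\infty=e/(1+e)$ and $b\to-(1-a_\infty)$. With (13), this gives

$$F_m(s_m)\to-1-\delta a_\infty<0,\qquad \frac{\partial_sF_m(s_m)}m\to-\delta a_\infty(1-a_\infty)<0.$$

Choose $\vartheta\in(0,1)$ so that $\bar F=\vartheta F_m+(1-\vartheta)F_{m_0}$ vanishes at $s_m$. The number $\vartheta$ stays bounded away from $0$ as $m\to\infty$. Hence $\bar F'(s_m)<0$ for large $m$. By triangularity, the corresponding average $\bar f$ of the two $L$-token vector fields has a hyperbolic sink with the last token off the poles.

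Now alternate between $m$ for time $\vartheta h$ and $m_0$ for time $(1-\vartheta)h$. In local coordinates, the period map is $\mathrm{id}+h\bar f+O(h^2)$ in $C^1$. For small $h$, the implicit function theorem gives an attracting fixed point within $O(h)$ of the sink. Its periodic orbit stays within $O(h)$ of the sink, so a small neighborhood of the fixed point is the required open set. ∎

## F Technical Lemmas

**Lemma F.1 (Uniform sublevel estimate).** *Let $f$ be holomorphic on the $r$-neighborhood of $[0,2]^q$ in $\mathbb C^q$ and real at real points. Suppose $|f|\le B$ there and $\max_{[0,2]^q}|f|\ge\epsilon_0>0$. Then*

$$\operatorname{Leb}\{x\in[0,2]^q:|f(x)|<\delta\}\le C\delta^\alpha,$$

*where $C,\alpha>0$ depend only on $q,r,B,\epsilon_0$.*

*Proof.* We claim that there are $n_0\ge1$ and $c>0$ such that, for every such $f$ and every $x$ in the cube, $|\partial_e^sf(x)|\ge c$ for some $s\le n_0$ and some real unit vector $e$. Otherwise, Montel's theorem would give a limit function that is not identically zero but has a zero of infinite order.

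By Cauchy's estimates, $|\partial_e^sf|\ge c/2$ on a real ball of fixed radius about $x$. If $s=0$, the sublevel set misses this ball for $\delta<c/2$. If $s\ge1$, use the classical one-dimensional estimate [4]: when $|h^{(s)}|\ge c/2$ on an interval, the set $\{|h|<\delta\}$ has length at most $C_s(\delta/c)^{1/s}$. Apply it on each line parallel to $e$, and cover the cube by boundedly many balls. ∎

**Lemma F.2 (Stabilization through an exponentially weak coupling).** *Let $\gamma>0$. Let $\mu$ be bounded and continuous, and let $g$ be continuous with $C^{-1}e^{-\gamma t}\le|g(t)|\le1$ for large $t$. There are $t_0$ and bounded, piecewise continuous $k_1,k_2$ such that the propagator of*

$$\dot{\mathsf x}=k_1\mathsf x+k_2\zeta,\qquad\dot\zeta=\mu\zeta+g\,\mathsf x$$

*has norm at most $C'e^{-(t-s)+5\gamma t}$ for $t\ge s\ge t_0$.*

*Proof.* Changing the sign of $\mathsf x$ if necessary, assume $g>0$. Multiply both variables by $\exp(-\int\mu)$. It then suffices to treat $\mu=0$ and obtain the decay rate $\nu=1+\sup|\mu|$. Put $\Lambda=20\max(\nu,\gamma)$.

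Divide $[t_0,\infty)$ into consecutive stages. For a stage starting at time $r$, let $\tau=2\gamma r/\Lambda$. The stage has four phases, with a parameter $\vartheta\in[0,1]$:

| Phase | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Length | $2\tau$ | $1$ | $\tau$ | $2\tau$ |
| $\dot{\mathsf x}$ | $-\Lambda\mathsf x$ | $-\vartheta\zeta$ | $\Lambda\mathsf x$ | $-\Lambda\mathsf x$ |

The propagator over any subinterval of the stage has norm at most $Ce^{\Lambda\tau}=Ce^{2\gamma r}$. Let $U_1$ be the propagator of phase 1, and $U_2$ that of phases 2–4.

Start phase 2 from $(\mathsf x,\zeta)=(0,1)$. During that phase $\frac12\le\zeta\le1$, so at its end $-\vartheta\le\mathsf x\le-\vartheta/2$. If $\vartheta=0$, the final value of $\zeta$ is $1$. If $\vartheta=1$, phase 3 lowers $\zeta$ by at least

$$C^{-1}e^{-\gamma(r+3\tau+1)}\big(e^{2\gamma r}-1\big).$$

This tends to infinity with $r$, because $3\tau\le0.3\,r$. Phase 4 lowers $\zeta$ further. So, for large $t_0$, the intermediate value theorem gives a $\vartheta$ for which the final value of $\zeta$ is exactly $0$. With this choice, $|U_2(0,1)|\le e^{-\Lambda\tau}$.

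The map $U_1$ sends a unit vector to one with $|\mathsf x|\le e^{-2\Lambda\tau}$ and $|\zeta|\le C$. Hence, for large $t_0$,

$$\|U_2U_1\|\le Ce^{-\Lambda\tau}\le e^{-\nu(5\tau+1)} .$$

Each whole stage therefore contracts at rate $\nu$.

An interval $[s,t]$ consists of whole stages and at most two partial ones. Each partial stage contributes a factor at most $Ce^{2\gamma t}$ and has length at most $10\gamma t/\Lambda+1$. The propagator is thus bounded by

$$Ce^{4\gamma t}\,e^{-\nu(t-s)}\,e^{20\nu\gamma t/\Lambda}\le Ce^{-\nu(t-s)+5\gamma t}.\qquad∎$$
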